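# Empirical likelihood ABC with many summary statistics is overconfident by the golden ratio

Claude

*Autonomous unpublished manuscript*

**Abstract.** Empirical likelihood ABC estimates a likelihood by reweighting $m$ simulated summary vectors until their mean matches the observed one. Its credible intervals have been seen to shrink when summaries carrying no further information are added. We ask where this shrinkage ends. For Gaussian summaries, which describe the large sample limit of regular models, we let the number $r$ of summaries grow while the dimension of the parameter stays fixed. If $m>r$ grows subexponentially in $r$, the posterior is asymptotically normal and correctly centred, but its standard deviation is the exact one divided by the golden ratio. Nominal 95% intervals then have limiting coverage 77.4%. No other choice of $m$ repairs this: in the limit, the intervals are either at least this much too short or infinitely too long.

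---

Approximate Bayesian computation (ABC) replaces likelihood evaluation by a comparison of observed and simulated summary statistics. The synthetic likelihood (Wood, 2010; Price et al., 2018) makes the comparison through a fitted normal density. The empirical likelihood (Owen, 2001), brought into this area by Mengersen et al. (2013), avoids the normal assumption but usually needs analytic estimating equations. Chaudhuri et al. (2018) removed that need. They place weights on $m$ simulated summary vectors, constrain the weighted mean to equal the observed vector, and use the largest attainable geometric mean of the weights as the likelihood.

Their first experiment shows a curious effect. In a normal location model the sample mean is sufficient, so further summaries leave the exact posterior unchanged. Yet as the number of sample moments used rises from one to four, their 95% intervals shorten from 0.34 to 0.22, and the coverage falls from 0.93 to 0.72. It is natural to ask whether the intervals collapse as this continues, and whether more replicates would restore them.

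Existing theory holds the number $r$ of summaries fixed. This is so for conventional ABC in Frazier et al. (2018) and Li and Fearnhead (2018), and for the consistency results of Chaudhuri et al. (2018, 2020). The 2020 paper, using results of Ghosh and Chaudhuri (2019), also explains why the posterior flattens as $m$ grows. Tsao (2004) bounds the coverage of frequentist empirical likelihood regions by the probability that a convex hull contains the true mean. That bound does not apply here, since the hull is simulated afresh at each parameter value.

In this article we show that, for subexponential $m$, the shrinkage stops at the factor $1/\varphi$, where $\varphi=(1+\sqrt5)/2$. Exponentially many replicates at first make the intervals shorter still, which reverses the effect known for fixed $r$. Near $m=e^{r/2}$ they switch from being infinitely too short to being infinitely too long.

The proofs concern Gaussian polytopes. Efron (1965) gave their expected volume, and Kabluchko and Zaporozhets (2020) gave an exact formula for the probability that they contain a given point. The location of the threshold, $2\log m\approx r$, is familiar from work on volume thresholds (Dyer et al., 1992; Pivovarov, 2007). We need the local rate of decay of this probability in the large deviation range, with the empirical likelihood inserted as a weight. We obtain it from a positive chi-squared mixture representation, derived face by face in the manner of Affentranger and Schneider (1992).

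Section 1 explains informally where the golden ratio comes from, and Section 2 defines the posterior. Section 3 states the results, Section 4 gives examples, and Section 5 concludes. Proofs are in the Appendix.

## 1. The basic idea

This section is heuristic and is not used in the proofs. After standardisation, the replicates are standard normal points in $\mathbb R^r$, and the observed summary is a point $x$ with $|x|^2\approx r$. If $\log m=o(r)$, the convex hull of the replicates extends only a distance $o(\sqrt r)$ in most directions. The likelihood is therefore positive only on a rare event, and that event determines the posterior.

The cheapest way to capture $x$ is for a single replicate to overshoot it, landing near $x/t$ and receiving a weight $t<1$. The others share the weight $1-t$ and absorb the error. The admissible positions of the special replicate have volume roughly proportional to $\{(1-t)/t\}^r$, so the probability is roughly proportional to
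$$\max_{0<t<1}\ \Big(\frac{1-t}{t}\Big)^r\exp\Big(-\frac{|x|^2}{2t^2}\Big).$$
When $|x|^2=r$, the maximiser solves $t^2+t=1$, so $t=1/\varphi$. Locally, the method evaluates the normal density at $\varphi x$ when it should evaluate it at $x$.

## 2. Definition of the target posterior

Let $m>r$. Let $\Delta$ be the probability simplex in $\mathbb R^m$, with centre $\bar w$, and put $\Psi(w)=(\prod_i mw_i)^{1/m}$. The function $\Psi$ is continuous and concave, vanishes on the boundary of $\Delta$, and has maximum $\Psi(\bar w)=1$. For $x\in\mathbb R^r$ and an $r\times m$ matrix $Z$, define
$$l(x;Z)=\max\{\Psi(w): w\in\Delta,\ Zw=x\},$$
with $l=0$ if the constraint is infeasible. This quantity is unchanged if one invertible affine map is applied to $x$ and to every column of $Z$.

Let $\theta\in\Theta\subset\mathbb R^p$, and let $g$ be the vector of summaries. Up to a constant, the likelihood of Chaudhuri et al. (2018) is $l$ with $x=g(X_o)$, the observed summary, and with simulated columns $g(X_i(\theta))$. Their sampler is pseudo-marginal (Andrieu and Roberts, 2009), so its stationary distribution is
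$$\Pi(\theta\mid X_o)\propto\pi(\theta)\,E\big[\,l\{g(X_o);g(X_1(\theta)),\dots,g(X_m(\theta))\}\mid X_o\big]. \tag{1}$$
This is the posterior we study.

From now on $Z$ has independent standard normal entries. By rotational invariance we may define, for $y=|x|^2$,
$$k(y)=E\,l(x;Z),\qquad A(y)=P(x\in Z\Delta).$$
Projecting the columns on $x$ shows that $0<k(y)\le A(y)\le me^{-y/2}$.

In the *Gaussian model* the summary is $N(B\theta,\Sigma)$, with $\Sigma$ nonsingular and $B$ of rank $p$, and the prior is flat on $\mathbb R^p$. For an observed summary $S_o$, put
$$Q=B^T\Sigma^{-1}B,\qquad \hat\theta=Q^{-1}B^T\Sigma^{-1}S_o,\qquad R=|\Sigma^{-1/2}(S_o-B\hat\theta)|^2 .$$
The exact posterior is $N(\hat\theta,Q^{-1})$. Under (1), the vector $u=Q^{1/2}(\theta-\hat\theta)$ has density proportional to
$$k(R+|u|^2). \tag{2}$$

The Gaussian model is the limit of regular models as the sample size $n$ grows. Let the true value $\theta_o$ be interior to $\Theta$, and consider the following assumptions.

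* **(A1)** (Normal limit) There is a function $\mathfrak g$, with derivative $B$ of rank $p$ at $\theta_o$, such that $\xi^{(n)}(\theta)=\sqrt n\{g(X(\theta))-\mathfrak g(\theta)\}$ satisfies $\xi^{(n)}(\theta_n)\Rightarrow N(0,\Sigma)$ whenever $\theta_n\to\theta_o$. The matrix $\Sigma$ is nonsingular.
* **(A2)** (Identifiability) For some matrix $M$ and some $c>0$, $|M\{\mathfrak g(\theta)-\mathfrak g(\theta_o)\}|\ge c|\theta-\theta_o|$ on $\Theta$, and $\sup_{n,\theta}E|M\xi^{(n)}(\theta)|^{p+1}<\infty$.
* **(A3)** (Prior) The density $\pi$ is bounded, and is continuous and positive at $\theta_o$.

**Lemma 1.** *Fix $m>r$ and assume (A1)–(A3). As $n\to\infty$, the density of $\sqrt n(\theta-\theta_o)$ under (1) converges in distribution, in $L^1(\mathbb R^p)$, to the posterior (1) of the Gaussian model with $S_o\sim N(0,\Sigma)$.*

We therefore work in the Gaussian model. The results apply to regular models when $n\to\infty$ first and $r\to\infty$ afterwards.

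## 3. Asymptotic Properties

We begin with an exact representation. Let $\Phi$ be the standard normal distribution function, and put
$$V=r\binom mr\int_{-\infty}^\infty h\,\Phi'(h)^r\,\Phi(h)^{m-r}\,dh .$$
By Efron's formula, $V$ is the expected volume of $Z\Delta$ divided by that of the unit ball. With each triple $(h,s,\nu)\in(0,\infty)\times(0,1]\times\{r-1,r+1\}$ we associate the random variable $Y=h^2+s^2\chi^2_\nu$.

**Lemma 2.** *Let $m>r\ge2$, and let $\mathcal C\subset\Delta$ be an $(m-1)$-dimensional polytope containing $\bar w$. There is a finite positive measure $\mu_{\mathcal C}$ on triples with the following properties.*

*(a) For $|x|^2=y>0$,*
$$P(x\in Z\mathcal C)=\int E[Y^{-r/2};\,Y>y]\,d\mu_{\mathcal C}.$$

*(b) For all $b,s_0>0$,*
$$\int_{\{h^2>2\log m+b,\ s\le s_0\}}E[Y^{-r/2}]\,d\mu_{\mathcal C}\le5e^{-b/(4s_0)}.$$

*(c) The measure $\mu_\Delta$ has mass $V$. Under $\mu_\Delta/V$, the variable $s$ is distributed as $|W|$, where $W$ is uniform on the probability simplex in $\mathbb R^r$. The variable $h$ is independent of $(s,\nu)$ and has density*
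$$V^{-1}r\binom mr h\,\Phi'(h)^r\{\Phi(h)^{m-r}-\Phi(-h)^{m-r}\}.$$

Now let $r\to\infty$, with $m$ and $y$ depending on $r$, and write $D=y-2\log m$. Suppose that $y/r$ stays bounded away from zero and infinity. We call the sequence $(m,y)$ *exterior* if $\liminf D/r^{2/5}>0$, and *interior* if $D\le-r^{2/5}$. For $D>0$, let $t(D)\in(0,1)$ solve $t^2/(1-t)=D/r$, and define
$$\Lambda(D)=-\frac12\int_0^D\frac{dD'}{t(D')},\qquad \gamma(y)=\log V-\frac r2\log y+\Lambda(D),$$
$$\kappa(y)=-2\gamma'(y)=\frac ry+\frac12+\sqrt{\frac14+\frac r{y-2\log m}} . \tag{3}$$

**Lemma 3.** *Along exterior sequences, both $\log A(y)$ and $\log k(y)$ equal $\gamma(y)+O\{\kappa(y)\log^2r\}$.*

The shape of (2) depends on how $\log k$ changes over bounded intervals, and the error in Lemma 3 is too large to reveal this. The next lemma is the main step.

**Lemma 4.** *The function $k$ is nonincreasing on $(0,\infty)$. Along exterior sequences, uniformly in $0\le a\le r^{1/20}$,*
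$$\frac{k(y+a)}{k(y)}=\{1+o(1)\}\exp\big[-\{1+o(1)\}\,\kappa(y)\,a/2\big].$$
*Along interior sequences, $k(y+r^{1/3})/k(y)\to1$.*

Our first theorem treats the observed summaries as a deterministic sequence. It does not require the model to be correct.

**Theorem 1.** *In the Gaussian model, fix $p$ and let $r\to\infty$.*

*(a) If $(m,R)$ is exterior, the total variation distance between $\Pi$ and $N(\hat\theta,\{\kappa(R)Q\}^{-1})$ tends to zero.*

*(b) If $(m,R)$ is interior, the posterior density of $u$ is uniformly $O(r^{-p/6})$.*

For the frequentist consequences, fix a level $1-\alpha$ and put $z=\Phi^{-1}(1-\alpha/2)$. Consider the equal-tailed credible interval for any nonzero linear function of $\theta$. Let $\rho$ be its length under $\Pi$ divided by its length under the exact posterior.

**Theorem 2.** *Suppose that $S_o$ is generated from the Gaussian model, $p$ is fixed and $r\to\infty$.*

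*(a) If $2\log m/r\to\tau\in[0,1)$, then $\|\Pi-N(\hat\theta,(\kappa_\tau Q)^{-1})\|_{TV}\to0$ in probability, where*
$$\kappa_\tau=\frac32+\sqrt{\frac14+\frac1{1-\tau}} .$$
*The coverage tends to $2\Phi(z/\sqrt{\kappa_\tau})-1$. In particular, if $\log m=o(r)$, then $\kappa_0=\varphi^2$ and $\rho\to1/\varphi$ in probability.*

*(b) Suppose that $\liminf 2\log m/r\ge1$ and $(2\log m-r)/\sqrt{2r}\to b\in[-\infty,\infty]$. Then $\rho$ converges in distribution to a variable equal to $\infty$ with probability $\Phi(b)$ and to $0$ otherwise. The coverage tends to $\Phi(b)$, whatever the nominal level.*

*(c) For every $\epsilon>0$,*
$$\sup_{m>r}P\big(1/\varphi+\epsilon\le\rho\le r^{1/7}\big)\longrightarrow0 .$$

When the number of parameters is proportional to the number of summaries, the quadratic equation for $1/\varphi$ is replaced by a cubic.

**Theorem 3.** *Suppose that $S_o$ is generated from the Gaussian model, $\log m=o(r)$ and $p/r\to\beta\in(0,1)$. Then $\rho$ converges in probability to the unique positive root $t_\beta$ of*
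$$\beta t^3+(1-\beta)(t^2+t-1)=0 .$$
*This root is less than $1/\varphi$. It tends to $1/\varphi$ as $\beta\to0$ and to zero as $\beta\to1$.*

## 4. Illustrative Examples

Table 1 evaluates the limits in Theorem 2. Its first column covers $m=r+1$, $m=r^{100}$ and $m\approx e^{\sqrt r}$ alike.

**Table 1.** Limiting behaviour of 95% credible intervals.

| $\lim 2\log m/r$ | 0 | 0.5 | 0.9 | 0.99 | $>1$ |
|---|---|---|---|---|---|
| Relative length | 0.618 | 0.577 | 0.461 | 0.295 | $\infty$ |
| Coverage | 0.77 | 0.74 | 0.63 | 0.44 | 1 |

### 4.1 Normal distribution

Take $n$ observations from $N(\theta,1)$, a standard normal prior, and the first $r$ raw sample moments as summaries. Assumptions (A1)–(A3) hold, with $M$ selecting the first coordinate. Here $B$ is the first column of $\Sigma$, so $Q=1$ for every $r$.

Let $n\to\infty$, and then let $r\to\infty$ with $\log m=o(r)$. The length of the 95% interval is asymptotic to $2.42/\sqrt n$, against the exact $3.92/\sqrt n$. At $n=100$ the limiting values are a length of 0.24 and a coverage of 0.77. Chaudhuri et al. (2018) report 0.27 and 0.85 with three moments, and 0.22 and 0.72 with four. The effect has the predicted size, although these values of $r$ are too small to test an asymptotic result.

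### 4.2 Poorly fitting summaries

Suppose that $\log m=o(r)$ and $R/r\to q\in(0,\infty)$. A value $q>1$ indicates lack of fit. By Theorem 1,
$$\rho\longrightarrow\frac{2}{1+\sqrt{1+4/q}} .$$
This increases to one as $q\to\infty$. The approximation to the exact posterior of the assumed model thus improves as that model fits worse.

## 5. Discussion

Chaudhuri et al. (2018) suggested that a Bernstein–von Mises theorem might lead to a variance correction. With many summaries and subexponential $m$, Theorem 2 gives one that requires no tuning. By (2), the posterior mean is $\hat\theta$. Stretching the posterior about its mean by the factor $\varphi$ recovers the exact posterior in the limit, in total variation.

Tempering the estimated likelihood does not have this effect. The proof of Theorem 1(a) is unchanged if $l$ is replaced by any fixed positive power of $l$, since the level sets of $\Psi$ are the same and the factor $1/r$ in (6) below is only raised to that power. The overconfidence comes from the requirement that the observed summary lie in the simulated hull.

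The results have two limitations. First, they describe the stationary distribution of the sampler. In the exterior case a simulation is feasible with probability at most $me^{-R/2}$, so reaching that distribution is costly when $r$ is large. Second, for non-Gaussian summaries we have taken $n\to\infty$ first. We have not determined how fast $r$ may grow with $n$.

## Appendix

Below, $c$ and $C$ are positive constants that do not depend on $r$, and asymptotic inequalities hold for large $r$. A statement proved along every exterior sequence holds uniformly over ranges of such sequences, as is seen by choosing a nearly worst point for each $r$. The same applies to interior sequences.

*Proof of Lemma 1.* By Skorokhod's theorem, assume that the observed $\xi_o^{(n)}$ converges almost surely to $S_o$. Fix $\vartheta$ and put $\theta_n=\theta_o+\vartheta/\sqrt n$. By affine invariance and (A1), the likelihood at $\theta_n$ equals $l(x_n;Z_n)$, where $x_n\to\Sigma^{-1/2}(S_o-B\vartheta)$ and $Z_n\Rightarrow Z$.

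By compactness of $\Delta$, the function $l$ is upper semicontinuous, and hence continuous wherever it vanishes. Where $l>0$, the maximising weights are strictly positive. If also the columns of $Z$ affinely span $\mathbb R^r$, which holds almost surely, a small change in $(x,Z)$ can be offset by a small change in these weights. So $l$ is almost surely continuous at the limit, and
$$E\,l(x_n;Z_n)\to k\big(|\Sigma^{-1/2}(S_o-B\vartheta)|^2\big).$$

By (A2), feasibility requires $\max_i|M\xi_i^{(n)}(\theta_n)|\ge c|\vartheta|-|M\xi_o^{(n)}|$. For large $|\vartheta|$ this has probability $O(|\vartheta|^{-p-1})$, uniformly in $n$. Dominated convergence and (A3) complete the proof. $\square$

*Proof of Lemma 2.* (a) Let $\omega$ be the area of the unit sphere in $\mathbb R^r$. On a facet of $Z\mathcal C$ with outer unit normal $e$, put $h=\langle e,x'\rangle$, where $x'$ is any point of the facet. Rays from the origin leave $Z\mathcal C$ through facets with $h>0$ and enter through facets with $h<0$. Radial projection to the unit sphere has Jacobian $|h||x'|^{-r}$. Counting exits minus entries beyond radius $\sqrt y$, and averaging over directions, gives
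$$P(x\in Z\mathcal C)=\frac1\omega\,E\int_{\partial(Z\mathcal C)}h\,|x'|^{-r}\,1\{|x'|^2>y\}\,dx'. \tag{4}$$

Almost surely, $Z$ has maximal rank on the direction space of every face of $\mathcal C$. Each facet of $Z\mathcal C$ is then the injective image of a unique $(r-1)$-dimensional face.

Fix a face $F$ of this dimension, with direction space $\mathcal E$ and normal cone $N_F\subset\mathcal E^\perp$, taken in $\mathbb R^m$. Let $J$ be the Jacobian of $Z$ on $\mathcal E$. Let $e$ be a unit normal to $Z\mathcal E$ with an independent random sign, and put $\zeta=Z^Te$. Then $ZF$ is a facet with outer normal $e$ exactly when $\zeta\in N_F$. For $w\in F$ write
$$Zw=he+\eta,\qquad h=\langle\zeta,w\rangle,\qquad \eta\perp e .$$
Conditioning on $e$ and on the restriction of $Z$ to $\mathcal E$ shows that $\zeta$ is standard normal in $\mathcal E^\perp$ and independent of $(J,\eta)$.

We next find the law of $|\eta|^2$ when probabilities are reweighted by $J/EJ$. Write $w=a_0f_0+a_1f_1$, with unit vectors $f_0\in\mathcal E^\perp$ and $f_1\in\mathcal E$. By Gram–Schmidt, $J$ is $|Zf_1|$ times an independent factor. The reweighting therefore changes the law of $|Zf_1|$ from $\chi_r$ to $\chi_{r+1}$. Given $Z$ on $\mathcal E$, the vector $\eta$ is $a_1Zf_1$ plus $a_0$ times a standard normal vector in $e^\perp$. So $|\eta|$ has the law of $|a_0\xi_0+a_1\xi_1|$, where $\xi_0,\xi_1$ are independent standard normal vectors in $\mathbb R^{r-1}$, reweighted by $|\xi_1|^2/(r-1)$. Before this reweighting, $\xi=(a_0\xi_0+a_1\xi_1)/|w|$ is standard normal, and
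$$E(|\xi_1|^2\mid\xi)=\{a_0^2(r-1)+a_1^2|\xi|^2\}/|w|^2 .$$
Hence $|\eta|^2$ has the law of $|w|^2\chi^2_\nu$, where $\nu=r-1$ with probability $a_0^2/|w|^2$ and $\nu=r+1$ otherwise. Call this law of $\nu$ $p_{F,w}$.

Let $q_F$ be the subdensity of $h$ on the event $\zeta\in N_F$, and write $h=\langle\zeta,w-\bar w\rangle+\langle\zeta,\bar w\rangle$. The event and the first term depend only on the component of $\zeta$ orthogonal to $\bar w$. The first term is nonnegative on the event, because $\bar w\in\mathcal C$. The second term is an independent centred normal variable, because $\bar w\in\mathcal E^\perp$. Thus $q_F(h)\ge q_F(-h)$ for $h>0$.

Define $\mu_{\mathcal C}$ as the sum over $F$ of the images, under $(h,w,\nu)\mapsto(h,|w|,\nu)$, of the positive measures
$$\frac{2EJ}{\omega}\,h\,\{q_F(h)-q_F(-h)\}\,dh\,dw\,p_{F,w}(d\nu),\qquad h>0,\ w\in F. \tag{5}$$
The factor 2 accounts for the sign of $e$. Since $|Zw|^2=h^2+|\eta|^2$, equation (4) becomes (a).

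(b) Drop the term $-q_F(-h)$ from (5). The integral in (b) is then at most the expected normalised area of the radial projection of a set of exit points. These are the boundary points $x'=Zw$ with $h>0$, $h^2>2\log m+b$ and $|w|\le s_0$. If $v=x'/|x'|$ is the direction of such a point and $\xi=Z^Tv$, then
$$2\log m+b<\langle\xi,w\rangle^2\le\sum_iw_i\xi_i^2\le2\log m+s_0U,\qquad U=\sum_i(\xi_i^2-2\log m)_+ .$$
For fixed $v$, the vector $\xi$ is standard normal. Direct integration gives $Ee^{U/4}\le(1+\sqrt2/m)^m<5$. Fubini's theorem and Markov's inequality give (b).

(c) The simplex has $\binom mr$ faces of dimension $r-1$, each of volume $\sqrt r/(r-1)!$. For such a face, $r$ coordinates of $\zeta$ equal $h\sim N(0,1/r)$, and the others are independent standard normal variables. The event $\zeta\in N_F$ says that the others are at most $h$. So
$$q_F(h)=\sqrt r\,(2\pi)^{(r-1)/2}\,\Phi'(h)^r\,\Phi(h)^{m-r}.$$
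Insert this in (5), together with $EJ=2^{(r-1)/2}\Gamma\{(r+1)/2\}$ and $\omega=2\pi^{r/2}/\Gamma(r/2)$. The duplication formula reduces the constant to $r\binom mr$. $\square$

*Proof of Lemma 3.* We first record two bounds that are also needed for interior sequences.

Let $\bar Z=Z\bar w$ and $\epsilon=1/r$. Since $\Psi\ge\epsilon$ on $(1-\epsilon)\Delta+\epsilon\bar w$, we have $l(x;Z)\ge\epsilon$ whenever $(x-\bar Z)/(1-\epsilon)\in Z\Delta-\bar Z$. The set $Z\Delta-\bar Z$ is independent of $\bar Z$. The density of $(x-\bar Z)/(1-\epsilon)$ is at least $(1-\epsilon)^r\ge1/4$ times that of $x/(1-\epsilon)-\bar Z$. Therefore
$$\frac1{4r}A\{y(1-1/r)^{-2}\}\le k(y)\le A(y). \tag{6}$$

Next, if $m>r^4$ and $\log m=O(r)$, put $h_m=(2\log m-8\log r)^{1/2}$. The bound $\Phi(-h)\ge ce^{-h^2/2}/(1+h)$ gives
$$(m-r)\Phi(-h_m)\ge cr^{7/2},\qquad \binom mr\Phi(h_m)^{m-r}\le e^{-r^3}. \tag{7}$$

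Now take an exterior sequence and write $\kappa=\kappa(y)$. Then $\log m=O(r)$ and $D=O(r)$. Also $1\le\kappa\asymp1/t(D)\asymp\sqrt{r/D}$, and $\kappa(y+a)\sim\kappa$ if $a=o(D)$. Finally, $\Lambda(D)\ge-D/2-\sqrt{rD}$. Let $G(y)$ be the probability that $Y>y$ when $(h,s,\nu)$ is drawn from $\mu_\Delta/V$.

*Step 1: the variable $h$.* Integration by parts gives
$$V=(m-r)\binom mr\int\Phi'(h)^{r+1}\Phi(h)^{m-r-1}dh=E\,\lambda(\xi_*)^r .$$
Here $\xi_*$ is the $(r+1)$th largest of $m$ independent standard normal variables, and $\lambda(h)=\Phi'(h)/\Phi(-h)$ is increasing and exceeds $h$. So $V$ increases with $m$, and the case $m=r+1$ gives $V\ge(2\pi)^{-r/2}$. If $m>r^4$, then $P(\xi_*>h_m)\to1$ by (7), so that $V\ge h_m^r/2$. Using the first bound when $D\ge y/2$, and the second otherwise, we obtain
$$\gamma(y)\ge-C\sqrt{rD}\,\log r. \tag{8}$$

Now integrate the density in Lemma 2(c), using $\int_a^\infty rh\,\Phi'(h)^rdh=\Phi'(a)^r$, the bound $V\ge(2\pi)^{-r/2}$, and (7). This gives
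$$P(h^2>2\log m)\le1/r!,\qquad P(h^2<2\log m-8\log r)\le e^{-r^3}. \tag{9}$$

*Step 2: the variable $s$.* Large values of $|W|$ are known to be produced by a single large coordinate (see Chatterjee, 2017). We need the following quantitative form. Put $\delta=4\log r/(r-1)$ and $T=\sum_i(W_i-\delta)_+$. Then
$$W_1^2\le|W|^2\le T^2+2\delta,\qquad P(T>t)\le(1-t)^r\quad(0<t<1). \tag{10}$$
The first statement follows on writing $W_i=\min(W_i,\delta)+(W_i-\delta)_+$ and squaring.

For the second we may assume $1-t\ge1/r$, since $T\le1-\delta$. The probability that $j$ given coordinates exceed $\delta$ is $(1-j\delta)_+^{r-1}\le r^{-4j}$. Given this event, their total excess is $1-j\delta$ times a $\mathrm{Beta}(j,r-j)$ variable. It exceeds $t$ with probability at most $\binom{r-1}{j-1}(1-t)^{r-j}\le r^{2j}(1-t)^r$. Summing over the at most $r^j$ sets of coordinates, and then over $j\ge1$, proves (10).

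*Step 3: the tail $G$.* Let $I(q)=q-1-\log q$ for $q\ge1$, and $I(q)=0$ otherwise. Chernoff's bound and Stirling's formula give, uniformly for bounded $q\ge0$,
$$\log P(\chi^2_{r\pm1}>rq)=-rI(q)/2+O(\log r).$$
We also have
$$\Lambda(D)=\max_{0<t<1}\Big\{r\log(1-t)-\frac r2I\Big(\frac D{rt^2}\Big)\Big\}. \tag{11}$$
Indeed, the objective decreases where $t^2\ge D/r$, and elsewhere its derivative is $D/t^3-r/\{t(1-t)\}$. The maximiser is therefore $t(D)$. The maximum has derivative $-1/\{2t(D)\}$ in $D$, and tends to zero with $D$.

Couple the chi-squared variables so that $\chi^2_{r-1}\le\chi^2_\nu\le\chi^2_{r+1}$, with the outer two independent of $(h,W)$. For a lower bound, put $D_+=D+8\log r$ and $t=t(D_+)$. By (9) and (11),
$$G(y)\ge\tfrac12P(W_1>t)\,P(\chi^2_{r-1}>D_+/t^2)\ge r^{-C}e^{\Lambda(D_+)} .$$

For an upper bound, choose a fixed integer $q_0$ so large that $P(\chi^2_{r+1}>q_0r)\le e^{\Lambda(D)}$. Put $D_-=D-2\delta q_0r=D-O(\log r)$. Splitting according to $\chi^2_{r+1}\in(j-1,j]$ and using (9)–(11), we get
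$$G(y)\le\frac1{r!}+e^{\Lambda(D)}+\sum_{D_-<j\le q_0r}P(\chi^2_{r+1}>j-1)\Big(1-\sqrt{D_-/j}\Big)^r\le r^Ce^{\Lambda(D_-)} .$$
Together these bounds give
$$\log G(y)=\Lambda(D)+O(\kappa\log r). \tag{12}$$

*Step 4: conclusion.* Let $a=\log^2r$. By (12), $G(y+a)/G(y)\to0$. By Lemma 2,
$$V(y+a)^{-r/2}\{G(y)-G(y+a)\}\le A(y)\le Vy^{-r/2}G(y).$$
This proves the claim for $A$. The claim for $k$ follows from (6), since $y(1-1/r)^{-2}=y+O(1)$. $\square$

*Proof of Lemma 4.* For an integer $N$ and $1\le j<N$, choose an $(m-1)$-dimensional polytope $\mathcal C_j$ with
$$\{\Psi\ge(j+1)/N\}\subset\mathcal C_j\subset\{\Psi\ge j/N\}.$$
This is possible because the first set is compact and lies in the relative interior of the last, which is convex. The number of $j$ with $x\in Z\mathcal C_j$ lies between $Nl(x;Z)-2$ and $Nl(x;Z)$. Put $\mu=N^{-1}\sum_j\mu_{\mathcal C_j}$. Then $\mu$ satisfies the bound in Lemma 2(b), and
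$$\tilde k(y):=\int E[Y^{-r/2};Y>y]\,d\mu\quad\text{satisfies}\quad0\le k-\tilde k\le2/N .$$
Letting $N\to\infty$ shows that $k$ is nonincreasing.

*Exterior sequences.* Take
$$N=\lceil e^{r^2}\rceil,\qquad L=r^{1/20},\qquad s_0=\frac{\sqrt{D/r}}{\log^2r},\qquad d=\frac{rs_0^2}4=\frac D{4\log^4r}.$$
Since $D\ge cr^{2/5}$, we have $L=o(d)$ and $rL/d^2=o(\kappa)$. By Lemma 3, uniformly in $|a|\le L$,
$$\log k(y+a)=\gamma(y)-\kappa a/2+o(\kappa L). \tag{13}$$
By (8), this is at least $-C\sqrt{rD}\log r$. In particular $\tilde k\sim k$ on $[y-L,y+L]$.

Write $\tilde k=k_0+k_1+k_2$, by restricting $\mu$ to the sets
$$\Omega_0=\{h^2\le y-d\},\quad\Omega_1=\{h^2>y-d,\ s\le s_0\},\quad\Omega_2=\{h^2>y-d,\ s>s_0\}.$$
We show that $k_1$ and $k_2$ are negligible on $[y-L,y+L]$. By Lemma 2(b) with $b=D-d$,
$$k_1\le5\exp\{-\sqrt{rD}\,(\log r)^2/8\}=o(k).$$

For $k_2$ we use the identity
$$1\{Y>y'\}=y'^{\,r/2}\,Y^{-r/2}1\{Y>y'\}+\int_{y'}^\infty\frac r2v^{r/2-1}\,Y^{-r/2}1\{Y>v\}\,dv .$$
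Take expectations, integrate against $\mu$ and against $\mu_\Delta$, and use $\tilde k\le A$. The result is $\int P(Y>y')\,d\mu\le VG(y')$. On $\Omega_2$ we have $P(Y>y+d)\ge P(\chi^2_{r-1}>r/2)\ge1/2$. Hence $\mu(\Omega_2)\le2VG(y+d)$. By (12), for $|a|\le L$,
$$k_2(y+a)\le2(y-L)^{-r/2}\,VG(y+d)\le\exp\{\gamma(y)-c\kappa d\}.$$
This is $o\{k(y+a)\}$ by (13). Thus $k_0\sim k$ uniformly on $[y-L,y+L]$.

Let $f$ denote the density of $Y$ for a given triple. Then
$$k_0(y+a)=\int_{\Omega_0}\int_0^\infty(y+a+v)^{-r/2}f(y+a+v)\,dv\,d\mu .$$
On $\Omega_0$, for $y'\ge y-L$,
$$(\log f)''(y')=-\frac{\nu/2-1}{(y'-h^2)^2}\ge-\frac{2r}{d^2}.$$
So each integrand, multiplied by $e^{ra^2/d^2}$, is log-convex in $a$. By Hölder's inequality,
$$\psi(a)=\log k_0(y+a)+ra^2/d^2$$
is convex on $[-L,L]$. For $0<a\le L$, therefore,
$$\frac{\psi(0)-\psi(-L)}L\le\frac{\psi(a)-\psi(0)}a\le\frac{\psi(L)-\psi(0)}L .$$
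Both outer terms equal $-\{1+o(1)\}\kappa/2$, by (13) and $rL/d^2=o(\kappa)$. Since $ra^2/d^2=o(\kappa a)$ and $k_0\sim k$, the claim follows.

*Interior sequences.* Put $m'=\lceil\exp\{(y+r^{2/5})/2\}\rceil\le m$. Then (7) applies to $m'$, and $h_{m'}^2\ge y+r^{2/5}/2$. If the hull of the first $m'$ columns does not contain the centred ball of radius $h_{m'}$, it has a facet with $h<h_{m'}$. Take a union bound over the $r$ vertices of the facet and the sign of its normal. By (7), the probability of this event is at most $2e^{-r^3}$. Hence $k(y)\ge1/(5r)$ by (6).

The function $l(\cdot\,;Z)$ is concave and nonnegative on $Z\Delta$. When the ball is contained in $Z\Delta$, moving along a ray from squared radius $y$ to $y+r^{1/3}$ therefore multiplies $l$ by at least $1-Cr^{1/3-2/5}$. Thus
$$k(y+r^{1/3})\ge\{1-o(1)\}\{k(y)-2e^{-r^3}\}=\{1-o(1)\}k(y).$$
Monotonicity gives the reverse bound. $\square$

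*Proof of Theorem 1.* (a) Put $\kappa=\kappa(R)$, $L=r^{1/20}$ and $v=\sqrt\kappa\,u$. By (2), the density of $v$ is proportional to
$$f_r(v)=k(R+|v|^2/\kappa)/k(R).$$
On $|u|^2\le L$, Lemma 4 shows that $f_r(v)\to e^{-|v|^2/2}$ pointwise and that $f_r(v)\le2e^{-|v|^2/4}$. On $L<|u|^2\le r^2$, monotonicity gives $f_r\le2e^{-L/4}$, and this region has volume polynomial in $r$. On $|u|^2>r^2$, the bound $k(y)\le me^{-y/2}$, Lemma 3 and (8) give $f_r\le\exp(Cr\log r-|u|^2/2)$.

The integrals over the last two regions tend to zero. So $f_r\to e^{-|v|^2/2}$ in $L^1$, which proves (a).

(b) By Lemma 4, $k(R+|u|^2)$ is at most $k(R)$ everywhere, and at least $k(R)/2$ on $|u|\le r^{1/6}$. Normalising gives the bound. $\square$

*Proof of Theorem 2.* The variable $R\sim\chi^2_{r-p}$ is independent of $\hat\theta\sim N(\theta_o,Q^{-1})$. By (2), the credible interval has the same centre as the exact one, and $\rho$ depends on the data only through $R$. The coverage is therefore $E\{2\Phi(\rho z)-1\}$.

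The density of $R$ is $O(r^{-1/2})$. So, uniformly in $m$ and with probability tending to one, $r/2\le R\le2r$ and $|R-2\log m|\ge r^{2/5}$. One of the two parts of Theorem 1 then applies.

In the exterior case, $\rho\sqrt{\kappa(R)}\to1$. In the interior case, the direction of $u$ is uniform, and for $\delta>0$,
$$\Pi(|u_1|\le\delta r^{1/6})\le C\delta^{p/2}+\Pi(|u_1|/|u|\le\sqrt\delta).$$
The right side is below $1-\alpha$ for a small fixed $\delta$, so $\rho\ge cr^{1/6}$.

In (a), the exterior case has probability tending to one, and $\kappa(R)\to\kappa_\tau$ in probability. In (b), the interior case has limiting probability $\Phi(b)$ by the central limit theorem. In the exterior case of (b), $R-2\log m=o_P(r)$, so $\kappa(R)\to\infty$. For (c), note that in the exterior case, whatever the value of $m$,
$$\kappa(R)\ge\frac rR+\frac12+\sqrt{\frac14+\frac rR},$$
and the right side tends to $\varphi^2$ in probability. $\square$

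*Proof of Theorem 3.* It suffices to consider sequences with $R/r\to1-\beta$. The posterior density of $a=|u|^2/r$ is proportional to $a^{p/2-1}k(R+ra)$. By Lemma 3, uniformly for bounded $a\ge0$,
$$r^{-1}\log\{r^{r/2}k(R+ra)/V\}\to f(a),$$
where $f'(a)=-1/(2t^2)$ and $t\in(0,1)$ solves $t^2/(1-t)=1-\beta+a$. The derivative of $(\beta/2)\log a+f(a)$ has the sign of
$$\beta t^2-a=-\frac{\beta t^3+(1-\beta)(t^2+t-1)}{1-t}.$$
This is positive for small $a$ and negative for large $a$. The cubic increases with $t$, and $t$ increases with $a$. So there is a unique maximiser, namely $a=\beta t_\beta^2$.

By Lemma 2, $k(y)\le Vy^{-r/2}$. The range $a>a_0$ therefore contributes at most $a_0^{-(r-p)/2}$ to the integral of $a^{p/2-1}r^{r/2}k(R+ra)/V$. This is negligible for a large fixed $a_0$. Laplace's method now gives $|u|^2/p\to t_\beta^2$ in posterior probability.

The direction of $u$ is uniform and $p\to\infty$. Each unit linear function of $u$ therefore converges weakly to $N(0,t_\beta^2)$, and $\rho\to t_\beta$. The cubic is positive at $1/\varphi$, so $t_\beta<1/\varphi$. The two limits of $t_\beta$ follow from its equation. $\square$
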